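# Single-neuron statistics determine the finite-time capacity of weakly driven, sparsely read noisy recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir computer observes $L$ of its $N$ neurons, and its usefulness depends on how its capacity grows with $L$. For noisy networks with independent Gaussian weights and a linear readout, Takasu and Aoyagi derived a sublinear growth law for $L$ up to order $\sqrt N$. Here we determine how far such a law extends. We consider a fixed number of time steps, fixed neuronal noise, an input variance of order $1/L$, and randomly chosen readout neurons. First, we treat every weight matrix of bounded spectral norm whose input responses obey a fourth-moment bound. For all $1\ll L\ll N$, we prove that the posterior of the input is asymptotically Gaussian, with a covariance fixed by the average single-neuron Fisher information. This gives exact limits for the memory capacity of the best possible decoder, which is concave in $L$, and for its nonlinear capacities of every degree. Next, we show that in Gaussian sigmoid networks no decoder improves on the resummed Takasu–Aoyagi formula in this range. Finally, we show that the range is sharp. For every readout density $L/N\to\beta\in(0,1)$, there are Gaussian sigmoid networks in which an explicit decoder beats the formula.

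## I. Introduction

A recurrent neural network (RNN) holds traces of its recent inputs in its state. Reservoir computing uses these traces by training a readout and leaving the network unchanged. The standard measures of what can be extracted are the memory capacity [1] and its nonlinear extension, the information processing capacity [2].

In a large reservoir, only a small number $L$ of the $N$ neurons can usually be observed. For linear networks, memory can be computed from Gaussian statistics [3,4]. For nonlinear networks, mean-field theories treated a few readout neurons and neglected their correlations [5,6]. Takasu and Aoyagi [7] reached $L\sim\sqrt N$ with a cavity calculation and found that correlations make the growth of memory sublinear. Supported by simulations, they proposed that this behavior extends to other architectures. The full covariance matrix of nonlinear networks with independent weights has since been obtained by cavity and diagrammatic methods [8–10].

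The nonlinear theories concern particular random ensembles, and they describe moments of the activity. They leave open whether the growth law is a property of the ensemble, of the linear readout, or of sparse observation itself.

In this study, we prove that the law follows from sparse observation. Like Ref. [7], we take fixed neuronal noise and an input variance of order $1/L$. We sample the readout neurons at random and keep the number of time steps fixed as $N\to\infty$. Our main theorem covers any weight matrix of bounded norm with delocalized input responses, any decoder, and all $1\ll L\ll N$. It expresses the linear and nonlinear capacities through single-neuron statistics. For the Gaussian ensemble, it shows that the formula of Ref. [7] is an information-theoretic limit. We then construct a decoder that breaks this limit, for suitable parameters, at each readout density between zero and one.

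The main theorem does not follow from approximate independence of the observed neurons, which can fail completely when $L\gg\sqrt N$. This distinguishes it from propagation of chaos for heterogeneous systems [11], and from local asymptotic normality for mean-field particles [12]. To our knowledge, additivity of Fisher information throughout $L=o(N)$ has not previously been established for strongly coupled nonlinear networks.

## II. Model setup

The network starts from a deterministic state $x(0)$ and evolves for $T$ steps according to
$$x(t)=J\phi(x(t-1))+u\,s(t)+\sigma\xi(t). \tag{1}$$
The $\xi(t)$ are independent standard Gaussian vectors in $\mathbb R^N$, and $\sigma>0$. We write the input as $s(T-d)=\sigma_s\theta_d$ for $0\le d<T$, where $\theta\sim\mathcal N(0,I_T)$ is independent of the noise.

The activation $\phi$ is 1-Lipschitz, and the real line splits into finitely many intervals on each of which $\phi'$ is uniformly continuous. We set $\phi'=0$ at points of nondifferentiability. This class contains tanh, the error function, ReLU and the identity.

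The readout set $S$ is a uniformly random set of $L$ neurons. A decoder knows the network and $S$, and observes $y=(x_i(T))_{i\in S}$. We let $N\to\infty$ with
$$L\to\infty,\qquad L/N\to0,\qquad \sigma_s^2=a/L, \tag{2}$$
while $a,T,\sigma$ and $\phi$ stay fixed. The scaling $L=\alpha\sqrt N$, $\sigma_s^2=\tilde\sigma_s^2/\sqrt N$ of Ref. [7] is the case $a=\alpha\tilde\sigma_s^2$. Angular brackets average over input and noise, and $\langle\cdot\rangle_0$ averages over noise at zero input.

The response $v^d(t)=\partial x(t)/\partial s(T-d)$ vanishes for $t<T-d$. Afterwards it obeys
$$v^d(T-d)=u,\qquad v^d(t+1)=J\Delta(t)v^d(t),\qquad \Delta(t)=\operatorname{diag}\phi'(x(t)).$$
Our only assumption on the weights is that, for a constant $B$ independent of $N$,
$$\|J\|\le B,\qquad \frac1N\sum_i\langle v_i^d(t)^4\rangle_0\le B\quad\text{for all }d<T,\ t\le T. \tag{3}$$
The second condition prevents the signal from being concentrated in a few neurons. The weights may be deterministic, and the dynamics need not be contracting.

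Suppose, as in Ref. [7], that $u$ is standard Gaussian and independent of $J$. At zero input, $v_i^d(t)$ is then Gaussian in $u$, with variance at most $\max(1,\|J\|)^{2T}$. By Markov's inequality, a bound on $\|J\|$ implies (3) with probability arbitrarily close to one for large $B$. This suffices for the limits below to hold in probability.

## III. Memory capacity and information processing capacity

For a target $f(\theta)$ with zero mean and unit variance, the capacity is
$$\mathcal C[f]=1-\inf_z\big\langle(z(y)-f(\theta))^2\big\rangle .$$
The superscript "lin" restricts $z$ to affine functions, and "opt" allows all measurable functions. The memory function is $M_d=\mathcal C[\theta_d]$, and the memory capacity is $MC=\sum_dM_d$. The capacity $IPC_D$ is the sum of $\mathcal C[f]$ over the normalized products of Hermite polynomials of total degree $D$ [2]. In particular, $IPC_1=MC$.

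Two $T\times T$ matrices will determine these quantities. Let $F_i$ be the Fisher information matrix of the single variable $x_i(T)$ about $(s(T-d))_d$, evaluated at zero input. It is the one-neuron version of the Fisher memory matrix of Ref. [4]. Put $V_i=(v_i^d(T))_d$ and $b_i=\langle V_i\rangle_0$, and define
$$F=\frac1N\sum_iF_i,\qquad G=\frac1N\sum_i\frac{b_ib_i^\top}{\operatorname{Var}_0x_i(T)}. \tag{4}$$
Neither matrix involves the joint law of two neurons.

## IV. Theoretical analysis of sparse readouts

**Theorem 1.** *Assume (2) and (3). Let $Q=aF(I+aF)^{-1}$ have eigenvalues $\mu_0,\dots,\mu_{T-1}$. The following hold with errors that tend to zero in probability over $S$, uniformly over the admissible networks.*

*(i) There are functions $\chi_i:\mathbb R\to\mathbb R^T$, independent of $S$, such that $\hat\theta=\sum_{i\in S}\chi_i(y_i)$ satisfies*
$$\Big\langle \mathrm{KL}\big(P_{\theta\mid y}\,\big\|\,\mathcal N(\hat\theta,(I+aF)^{-1})\big)\Big\rangle=o(1).$$

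*(ii) The best decoder has $M_d^{\rm opt}=Q_{dd}+o(1)$ and, for each fixed $D\ge1$,*
$$IPC_D^{\rm opt}=\sum_{k_1\le\dots\le k_D}\mu_{k_1}\cdots\mu_{k_D}+o(1). \tag{5}$$

*(iii) The best affine readout has $M_d^{\rm lin}=[aG(I+aG)^{-1}]_{dd}+o(1)$, and $IPC_D^{\rm lin}=o(1)$ for each $D\ge2$.*

Thus an asymptotically optimal decoder needs only one sum of single-neuron functions. This is so even when the neurons are far from independent. For example, take $\phi(x)=x$, $T=2$ and independent Gaussian weights of variance $1/N$. At zero input, $y$ is Gaussian with covariance $\sigma^2(I+J_SJ_S^\top)$, where $J_S$ contains the rows in $S$. The squared off-diagonal entries sum to order $L^2/N$. For $L\gg\sqrt N$, the law of $y$ is therefore asymptotically singular to the product of its marginals.

The proof in Appendix A has three steps. First, $L$ noisy neurons reveal only $O(L)$ nats about the noise history. By a transport inequality, they therefore barely change the local environment of one further neuron. This use of an information budget is in the spirit of the pinning lemma [13]. Second, Gaussian integration by parts turns this local statement into a bound on the Fisher information of the whole readout. Third, an additive estimator nearly attains the resulting van Trees bound [14], and near equality forces the posterior to be Gaussian.

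## V. Single-neuron responses shape the memory curve

### A. General connectivity

Let $\lambda_k$ be the eigenvalues of $F$ for the best decoder, or of $G$ for an affine readout. Theorem 1 gives
$$MC=\sum_k\frac{a\lambda_k}{1+a\lambda_k}+o(1),\qquad a=L\sigma_s^2. \tag{6}$$
Unless all $\lambda_k$ vanish, the sum is strictly concave in $L$. Within the regime (2), this proves the general sublinearity proposed in Ref. [7]. It applies to noisy versions of the ReLU networks and the networks with reciprocal motifs simulated there, since their weight matrices have bounded norm with high probability.

The theorem also identifies which correlations matter. To first order, the input induces the covariance $\sigma_s^2\,b_i\cdot b_j$ between two neurons. The mean square of the corresponding correlation coefficient is $\sigma_s^4\operatorname{tr}G^2$, so it sets the second term of the expansion $a\operatorname{tr}G-a^2\operatorname{tr}G^2+\cdots$ of (6). Correlations at fixed input do not enter at all.

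Every sequence $\lambda_0>\dots>\lambda_{T-1}>0$ occurs, so the description (6) cannot be narrowed. Take $N/T$ disjoint linear chains of length $T$, each driven at its head with weight $u_0$. If $P_k$ is the product of the first $k$ weights along a chain, then $F=G$ is diagonal, with
$$1/\lambda_d=(T\sigma^2/u_0^2)\sum_{k=0}^dP_k^{-2}.$$

### B. Gaussian connectivity

The *Gaussian sigmoid network* of Ref. [7] has independent weights $J_{ij}\sim\mathcal N(0,g^2/N)$ and $u_i\sim\mathcal N(0,1)$. Its activation is smooth, odd, strictly increasing and concave on $[0,\infty)$, with $\phi'(0)=\phi(\infty)=1$. We start it from $x(0)=0$. With $z\sim\mathcal N(0,1)$, define
$$K_1=\sigma^2,\qquad K_{t+1}=\sigma^2+g^2\,\mathbb E\phi(\sqrt{K_t}z)^2,\qquad q_t=\big(g\,\mathbb E\phi'(\sqrt{K_t}z)\big)^2 .$$

**Theorem 2.** *In the Gaussian sigmoid network with any $g,\sigma>0$ and fixed $T$, both $F$ and $G$ converge in probability to $\operatorname{diag}(\lambda_d)$, where*
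$$\lambda_d=K_T^{-1}\prod_{t=T-d}^{T-1}q_t .$$
*The limits $K=\lim K_t$ and $q=\lim q_t<1$ exist. Under (2), with the inner limits taken in probability,*
$$\lim_{T\to\infty}\lim_{N\to\infty}MC^{\rm opt}=\lim_{T\to\infty}\lim_{N\to\infty}MC^{\rm lin}=\sum_{d\ge0}\frac{aq^d}{K+aq^d}. \tag{7}$$

The proof is in Appendix B. Expanding (7) in powers of $a$ gives the series of Ref. [7], which converges only for $a<K$. Theorem 2 shows that its resummation holds for every $a$ and cannot be improved by any decoder. In the same order of limits, reaching accuracy $M_d\ge m$ by any means requires
$$L\sigma_s^2\ge\frac{m}{1-m}\,Kq^{-d}.$$

The equality of $F$ and $G$ depends on the ensemble. For $J=I$, $u=\mathbf 1$, $\phi=\tanh$ and $T=2$, each neuron is non-Gaussian. Then $F_{00}>G_{00}$, and single-neuron nonlinearities in the decoder strictly increase the memory capacity.

## VI. Breakdown at positive readout density

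The condition $L/N\to0$ cannot be relaxed, even for Gaussian connectivity.

**Theorem 3.** *Fix a sigmoid $\phi$ as in Sec. V B, a density $\beta\in(0,1)$, numbers $\gamma,\varepsilon>0$, and an integer $n\ge1$. There exist $g,\sigma>0$ with the following property. For every fixed $T\ge n+2$, the Gaussian sigmoid network with $L=\lceil\beta N\rceil$ and $\sigma_s^2=\gamma g^2/N$ satisfies, for $1\le d\le n$,*
$$\liminf_{N\to\infty}\mathbb E\,M_d^{\rm opt}\ge\frac{\gamma c_d}{1+\gamma c_d}-\varepsilon,\qquad c_d=4^{1-d}(2/\pi)^d. \tag{8}$$
*Here $\mathbb E$ averages over the weights and $S$. The sparse formula, evaluated at $a=\beta\gamma g^2$, would instead give*
$$\frac{a\lambda_d}{1+a\lambda_d}\le\frac{\beta\gamma(2/\pi)^d}{1+\beta\gamma(2/\pi)^d}+\varepsilon. \tag{9}$$

The bound (8) does not contain $\beta$. At $d=1$ and small $\varepsilon$, it exceeds (9) for every $\beta<1$. If $\gamma=\beta^{-1/2}$ and $\beta$ is small enough, the sparse formula predicts almost no memory at lags $1,\dots,n$, whereas recall at these lags is almost perfect.

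The decoder uses the fact that strongly coupled neurons are nearly binary. It reconstructs the previous state of all $N$ neurons from the $\beta N$ observations, as in multiuser detection [15], and then reads that state linearly. We make no claim of computational efficiency. The proof is in Appendix C.

Some control of $\|J\|$ is also necessary. Take $\phi(x)=x$, $T=2$, $u=\mathbf 1$ and $J=B\,\mathbf 1w^\top/\sqrt N$, with a unit vector $w\perp\mathbf 1$. Direct Gaussian regression gives
$$M_0^{\rm opt}=M_0^{\rm lin}=\frac{a}{a+\sigma^2(1+B^2L/N)}.$$
Both memory formulas of Theorem 1 therefore fail when $B^2L/N$ tends to a positive constant. This is an instance of information-limiting correlations [16].

## VII. Scaling of nonlinear computational capability

The curve (6) determines its nonzero eigenvalues $\lambda_k$. By (5), the memory curve of the best decoder therefore determines its nonlinear capacities of all degrees. For the Gaussian sigmoid network, in the order of limits of (7),
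$$1+\sum_{D\ge1}IPC_D^{\rm opt}\,z^D=\prod_{d\ge0}\Big(1-\frac{z\,aq^d}{K+aq^d}\Big)^{-1}.$$
Euler's expansion of $\prod_d(1-zq^d)^{-1}$ then gives
$$IPC_D^{\rm opt}\sim\frac{(a/K)^D}{(1-q)(1-q^2)\cdots(1-q^D)}\qquad(a\to0).$$
Degree $D$ thus sets in as $L^D$. Each nonlinear capacity initially grows supralinearly, and higher degrees start later. Ref. [7] observed a similar pattern numerically for linear readouts with stronger inputs. Our result concerns a different setting, in which the decoder supplies the nonlinearity.

## VIII. Discussion

We have shown that, under (2) and (3), a sparse sample of a noisy network behaves as a Gaussian channel determined by single-neuron statistics. Connectivity affects the capacities only through $F$ and $G$. The scale $L\sim\sqrt N$ marks no change in the growth law, which persists throughout $L=o(N)$ and can fail at every density $\beta\in(0,1)$.

Several cases lie outside our results. The constants may grow exponentially with $T$, and we have not shown that the limits in (7) commute, as stationary time averages at finite $N$ would require. We do not treat noise-free networks, inputs of order one, selected readout neurons, or Cauchy weights, whose spectral norm diverges.

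## APPENDIX A: PROOF OF THEOREM 1

It suffices to treat an arbitrary sequence of admissible networks. Below, $\mathbb E$ averages over everything, including $S$, and $\|\cdot\|_2$ is the corresponding norm. The subscript $\theta$ fixes $S$ and the input, and the subscript $0$ means zero input. Constants $C$ depend only on $a,B,T,\sigma,\phi$.

We use four standard facts about a standard Gaussian vector $\omega$ and Lipschitz functions $f,k$.

- **(G1)** The Poincaré inequality: $\operatorname{Var}f(\omega)\le\mathbb E|\nabla f(\omega)|^2$.
- **(G2)** The covariance identity (see Ref. [17]): $\operatorname{Cov}(f(\omega),k(\omega))=\mathbb E\,\nabla f(\omega)\cdot\nabla k(\tilde\omega)$. Here $\tilde\omega=\rho\omega+\sqrt{1-\rho^2}\,\omega'$, with $\omega'$ an independent copy and $\rho$ independent and uniform on $[0,1]$.
- **(G3)** Talagrand's inequality [18]: any law $P$ can be coupled to $\omega$ with mean squared distance at most $2\,\mathrm{KL}(P\|\mathcal N(0,I))$.
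- **(G4)** The logarithmic Sobolev inequality [19]: if $P$ has a positive, locally Lipschitz density $r$ relative to $\mathcal N(m,\Sigma)$, then $2\,\mathrm{KL}(P\|\mathcal N(m,\Sigma))\le\mathbb E_P|\Sigma^{1/2}\nabla\log r|^2$.

Write $x(T)=X(\xi,\theta)+\sigma\zeta$, where $\zeta=\xi(T)$ and $\xi$ collects the earlier noise. The Jacobian $\nabla X$ with respect to $\xi$ has blocks $\sigma J\Delta(T-1)\cdots J\Delta(t)$, so $\|\nabla X\|\le C$. The chain rule holds almost surely because each $x_i(t)$ with $t\ge1$ has a density.

We also use the less noisy observation $Y=X+\tau\zeta$, with $\tau\in[\sigma/2,\sigma]$. By (G1),
$$\operatorname{Var}_\theta k(Y)\le C\,\mathbb E_\theta|\nabla k(Y)|^2. \tag{A1}$$

### 1. Stability and sampling

**Lemma 1.** *Let $\xi^*$ be standard Gaussian and coupled to $(\xi,\theta)$ so that $\mathbb E|\xi-\xi^*|^2=o(N)$. Let a star denote evaluation at $(\xi^*,0)$. Then*
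$$\mathbb E\sum_{j=1}^N\big(|X_j-X_j^*|^2+|V_j-V_j^*|^2+|\nabla X_j-\nabla X_j^*|^2\big)=o(N).$$

*Proof.* The differences $|X-X^*|$ and $|x(t)-x^*(t)|$, $t<T$, are at most $C(|\xi-\xi^*|+\sigma_s|u||\theta|)$. Their mean squares are $o(N)$, because $\sigma_s^2|u|^2\le CN/L$.

Let $j$ be an independent uniform index. Then $x_j(t)-x_j^*(t)\to0$ in probability. The density of $x_j^*(t)$ is at most $1/\sigma$, so it lies within $\delta$ of a break point of $\phi'$ with probability $O(\delta)$. Hence $\Delta_{jj}(t)-\Delta_{jj}^*(t)\to0$ in probability, and by boundedness in every $L^p$.

Telescoping the products gives $\|\nabla X-\nabla X^*\|_F\le C\sum_t\|\Delta(t)-\Delta^*(t)\|_F$, which handles the gradients. For the responses,
$$|v^d(t+1)-v^{d*}(t+1)|\le B|v^d(t)-v^{d*}(t)|+B|(\Delta(t)-\Delta^*(t))v^{d*}(t)|.$$
The last term has mean square $o(N)$ by Cauchy–Schwarz and (3). Induction on $t$ finishes the proof. ∎

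**Lemma 2.** *For a fixed $N\times N$ matrix $\Gamma$ and a fixed $c\in\mathbb R^N$,*
$$\mathbb E\sum_{i\in S}\Big(\sum_{j\in S\setminus\{i\}}\Gamma_{ij}c_j\Big)^2\le4\|\Gamma\|^2|c|^2L^2/N^2.$$

*Proof.* Let $H$ be the off-diagonal part of $\Gamma$, so $\|H\|\le2\|\Gamma\|$. Let $\pi_k$ be the probability that $k$ given neurons all lie in $S$. The left side equals
$$(\pi_2-\pi_3)\sum_{ij}H_{ij}^2c_j^2+\pi_3|Hc|^2\le\pi_2\|H\|^2|c|^2,$$
and $\pi_2\le L^2/N^2$. ∎

### 2. Single-neuron scores

Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. At zero input, the density of $Y_i$, its input derivative and its score are
$$p_i(y)=\mathbb E_0\varphi_\tau(y-X_i),\qquad n_i(y)=-\mathbb E_0[V_i\varphi_\tau'(y-X_i)],\qquad\ell_i=n_i/p_i .$$
Thus $\ell_i(Y_i)=\mathbb E_0[V_i\zeta_i/\tau\mid Y_i]$. For Lipschitz $k$,
$$\mathbb E_0[k'(Y_i)V_i]=\operatorname{Cov}_0\big(k(Y_i),\ell_i(Y_i)\big). \tag{A2}$$
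Put $F^\tau=N^{-1}\sum_i\mathbb E_0\ell_i\ell_i^\top$. Then $F^\sigma=F$ and $\|F^\tau\|\le C$.

**Lemma 3.** *(a) As $\tau\uparrow\sigma$, $F^\tau-F\to0$ uniformly in $N$. (b) For each $\tau$ and $\epsilon\in(0,1)$, there are functions $\psi_i:\mathbb R\to\mathbb R^T$ with $|\psi_i'|,|\psi_i''|\le C_\epsilon$, uniformly in $i$ and $N$, such that*
$$\frac1N\sum_i\mathbb E_0|\psi_i(Y_i)-\ell_i(Y_i)|^2\le\epsilon^2 .$$

*Proof.* Let $m_i^4=\mathbb E_0|V_i|^4$. Then $N^{-1}\sum_im_i^4\le C$ and $\mathbb E_0|\ell_i|^4\le Cm_i^4$. By (A1) and Chebyshev's inequality,
$$\mathbb E_0\frac{\delta}{p_i(Y_i)+\delta}\le\int\min(p_i,\delta)\le\inf_R(2R\delta+C/R^2)\le C\delta^{2/3}.$$
Cauchy–Schwarz now gives
$$\mathbb E_0\Big[|\ell_i|^2\frac{\delta}{p_i+\delta}\Big]\le Cm_i^2\delta^{1/3}. \tag{A3}$$

Set $\psi_i=n_i/(p_i+\delta)$ if $m_i\le1/\delta$, and $\psi_i=0$ otherwise. In the first case, $n_i$, $p_i$ and their first two derivatives are bounded in terms of $\delta$. In the second, $\mathbb E_0|\ell_i|^2\le C\delta^2m_i^4$. Together with (A3), this proves (b) for small $\delta$.

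The same estimates place $F^\tau$ within $C\delta^{1/3}$ of
$$\frac1N\sum_{m_i\le1/\delta}\int\frac{n_in_i^\top}{p_i+\delta}\,dy .$$
This matrix is Lipschitz in $\tau$, uniformly in $N$. Indeed, $|\partial_\tau p_i|\le C$, and $n_i$ and $\partial_\tau n_i$ have $L^2(dy)$ norms at most $C/\delta$. This proves (a). ∎

### 3. The additive statistic

With the functions of Lemma 3, define $\Psi=L^{-1/2}\sum_{i\in S}\big(\psi_i(Y_i)-\langle\psi_i(Y_i)\rangle\big)$. In what follows, $o(1)$ refers to $N\to\infty$ at fixed $\tau$ and $\epsilon$.

**Lemma 4.** *Both $\|\mathbb E\operatorname{Cov}_\theta\Psi-F^\tau\|$ and $\|\mathbb E_\theta\Psi-\sqrt a\,F^\tau\theta\|_2$ are at most $C\epsilon+o(1)$.*

*Proof.* Fix a unit vector $w$. By (A1), the conditional covariance matrix of the $N$ variables $w\cdot\psi_i(Y_i)$ has norm at most $C_\epsilon$. By Lemma 2 with $c=\mathbf 1$ and Cauchy–Schwarz, its off-diagonal entries contribute at most $C_\epsilon\sqrt{L/N}$ to $\mathbb E\operatorname{Var}_\theta(w\cdot\Psi)$.

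The diagonal entries contribute $N^{-1}\sum_i\mathbb E\operatorname{Var}_\theta(w\cdot\psi_i)$. Lemma 1 with $\xi^*=\xi$ allows us to set $\theta=0$ at a cost of $o(1)$. Lemma 3(b) then gives $w^\top F^\tau w+O(\epsilon)$.

For the mean, we have
$$\nabla_\theta\mathbb E_\theta\Psi=\frac{\sqrt a}{L}\sum_{i\in S}\mathbb E_\theta[\psi_i'(Y_i)V_i^\top].$$
By Lemma 1, (3) and the bounds on $\psi_i',\psi_i''$, setting $\theta=0$ changes this by $o(1)$ in $L^2$. The resulting sample mean is within $C_\epsilon L^{-1/2}$ of the population mean in $L^2$. By (A2), the latter is $\sqrt aN^{-1}\sum_i\mathbb E_0\psi_i\ell_i^\top=\sqrt aF^\tau+O(\epsilon)$. Applying (G1) in $\theta$, for each $S$, completes the proof. ∎

### 4. The Fisher information of the readout

The next lemma is the central step.

**Lemma 5.** *Let $w$ be a unit vector, and let $f=f(Y_S;S,\theta)$ be bounded, smooth and Lipschitz in $Y_S$. Uniformly in $w$ and $f$,*
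$$\Big|\,\mathbb E\frac1{\sqrt L}\sum_{i\in S}(w\cdot V_i)\,\partial_if-\mathbb E\operatorname{Cov}_\theta(f,w\cdot\Psi)\Big|\le(C\epsilon+o(1))\,\|\nabla f\|_2 .$$

*Proof.* In this proof, $V_i,\psi_i,\ell_i$ and $\Psi$ denote their components along $w$, which may depend on $N$.

*Step 1: removal of cross terms.* Apply (G2) to $\omega=(\xi,\zeta)$, and let a tilde denote evaluation at $\tilde\omega$. Then
$$\operatorname{Cov}_\theta(f,\Psi)=\frac1{\sqrt L}\,\mathbb E_\theta\sum_{i,j\in S}\Gamma_{ij}\,\partial_if,\qquad\Gamma_{ij}=(\nabla X_i\cdot\nabla\tilde X_j+\tau^2\delta_{ij})\,\psi_j'(\tilde Y_j).$$
The $N\times N$ matrix $\Gamma$ is independent of $S$, and $\|\Gamma\|\le C_\epsilon$. By Lemma 2, the terms with $i\ne j$ contribute at most $C_\epsilon\sqrt{L/N}\,\|\nabla f\|_2$.

Let $i$ be uniform in $S$. Put $S'=S\setminus\{i\}$, $\mathcal O=(S',\theta,Y_{S'})$, and
$$W_i=V_i-\Gamma_{ii},\qquad\bar W=\mathbb E[W_i\mid i,\mathcal O,Y_i].$$
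The remaining difference is $\sqrt L\,\mathbb E[\bar W\partial_if]$, whose absolute value is at most $\|\bar W\|_2\|\nabla f\|_2$. It thus suffices to prove $\|\bar W\|_2\le C\epsilon+o(1)$.

*Step 2: one observed neuron.* For a fixed neuron $j$, let $e_j(y)=\mathbb E_0[W_j\mid Y_j=y]$. Let $k$ be smooth with compactly supported derivative. By (A2), (G2) and (A1),
$$|\mathbb E_0[k'e_j]|=|\operatorname{Cov}_0(k,\ell_j-\psi_j)|\le C\,(\mathbb E_0k'^2)^{1/2}\big(\mathbb E_0|\ell_j-\psi_j|^2\big)^{1/2}.$$
Such derivatives $k'$ are dense in $L^2(p_j)$. Lemma 3(b) therefore gives
$$\frac1N\sum_j\mathbb E_0e_j^2\le C\epsilon^2. \tag{A4}$$

*Step 3: decoupling from the other neurons.* Generate $S'$ first, and postpone the choice of $i$. Since $\xi$ is independent of $(S',\theta)$, the Gaussian channel bound and (G1) give
$$\mathbb E\,\mathrm{KL}\big(P_{\xi\mid\mathcal O}\|\mathcal N(0,I)\big)=I(\xi;Y_{S'}\mid S',\theta)\le\frac1{2\tau^2}\mathbb E\sum_{j\in S'}\operatorname{Var}_\theta X_j\le CL.$$
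Apply (G3) conditionally on $\mathcal O$. This produces a standard Gaussian $\xi^*$, independent of $\mathcal O$, with $\mathbb E|\xi-\xi^*|^2\le CL=o(N)$. Form $\tilde\xi$ and $\tilde\xi^*$ with the same independent pair $(\rho,\omega')$. Lemma 1 applies both to $(\xi,\xi^*)$ and to $(\tilde\xi,\tilde\xi^*)$.

Now draw $i$ uniformly from the $N-L+1$ neurons outside $S'$. For both pairs, the $i$th term of the sum in Lemma 1 has expectation $o(1)$.

The variable $\zeta_i$ has not yet been used. Given everything drawn so far, couple $Y_i=X_i+\tau\zeta_i$ and $Y_i^*=X_i^*+\tau\zeta_i^*$ maximally, with $\zeta_i^*$ standard normal. Then $\mathbb P(Y_i\ne Y_i^*)\to0$, and $\zeta_i-\zeta_i^*\to0$ in probability.

Define $W_i^*$ from the starred variables at zero input. Since $\Gamma_{ii}$ is bounded and $\psi_i'$ is Lipschitz, $\|W_i-W_i^*\|_2\to0$. Moreover, $(\xi^*,\zeta_i^*,\rho,\omega')$ has its product law and is independent of $(i,\mathcal O)$. Hence
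$$\mathbb E[W_i^*\mid i,\mathcal O,Y_i^*]=e_i(Y_i^*).$$

*Step 4: conclusion.* Let $k=k(i,\mathcal O,Y_i)$ be $\bar W$ clipped to $[-R,R]$, and let $k^*=k(i,\mathcal O,Y_i^*)$. The index $i$ is marginally uniform on all neurons, so Step 3 and (A4) give
$$\|k\|_2^2\le\mathbb E[W_ik]=\mathbb E[W_i^*k^*]+o(1)\le C\epsilon\|k^*\|_2+o(1)=C\epsilon\|k\|_2+o(1).$$
Thus $\limsup\|k\|_2\le C\epsilon$ for each $R$. The fourth moments of $W_i^*$ are bounded, so $W_i^2$ and $\bar W^2$ are uniformly integrable. Letting $R\to\infty$ proves the claim. ∎

Let $\dot\ell=\nabla_\theta\log p(y\mid\theta,S)$ be the score of the whole readout, and put $\mathcal F=\mathbb E\,\dot\ell\dot\ell^\top$. We now show that
$$\mathcal F\preceq aF+o(1)I. \tag{A5}$$

Take $\tau<\sigma$ and $\eta^2=\sigma^2-\tau^2$. Represent $y$ as $Y_S+\eta Z$, with $Z$ independent and standard Gaussian. For a bounded function $h(y;S,\theta)$ with $\|h\|_2\le1$, set $f(Y_S)=\mathbb E_Zh(Y_S+\eta Z)$. Then $\|f\|_2\le1$. Since $\nabla f=\mathbb E_Z[hZ]/\eta$, Bessel's inequality gives the dimension-free bound $\|\nabla f\|_2\le1/\eta$.

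Differentiating the law of $y$, with the test function held fixed, gives
$$\mathbb E[h\,w\cdot\dot\ell]=\sigma_s\,\mathbb E\sum_{i\in S}(w\cdot V_i)\,\partial_if .$$
Apply Lemmas 5 and 4, and take the supremum over $h$:
$$\|w\cdot\dot\ell\|_2\le\sqrt a\,\Big[(w^\top F^\tau w+C\epsilon)^{1/2}+C\epsilon/\eta\Big]+o(1).$$
Letting $N\to\infty$, then $\epsilon\to0$, and finally $\tau\uparrow\sigma$ proves (A5), by Lemma 3(a).

### 5. The posterior and the optimal capacities

Now take $\tau=\sigma$. Put $\Sigma=(I+aF)^{-1}$ and $\hat\theta=\sqrt a\,\Sigma\Psi$, and let $\epsilon$ tend to zero sufficiently slowly with $N$. Since $I-a\Sigma F=\Sigma$, Lemma 4 gives
$$\mathcal E:=\mathbb E(\theta-\hat\theta)(\theta-\hat\theta)^\top=\Sigma^2+a\Sigma F\Sigma+o(1)=\Sigma+o(1).$$

The posterior score is $\dot\ell-\theta$. Because $\mathbb E_\theta\dot\ell=0$, its second-moment matrix is $I+\mathcal F$. Integration by parts in $\theta$ gives $\mathbb E(\dot\ell-\theta)\cdot(\theta-\hat\theta)=-T$. By (G4) and (A5),
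$$\begin{aligned}2\,\mathbb E\,\mathrm{KL}\big(P_{\theta\mid y}\|\mathcal N(\hat\theta,\Sigma)\big)&\le\mathbb E\big|\Sigma^{1/2}(\dot\ell-\theta)+\Sigma^{-1/2}(\theta-\hat\theta)\big|^2\\&=\operatorname{tr}\Sigma(I+\mathcal F)-2T+\operatorname{tr}\Sigma^{-1}\mathcal E\le o(1).\end{aligned}$$
This proves (i).

For (ii), it suffices to consider subsequences along which $F$ converges, and sets $S$ for which the quantity in (i) tends to zero. By Pinsker's inequality, $(\theta,y)$ is within $o(1)$ in total variation of $(\hat\theta+\Sigma^{1/2}Z,y)$, with $Z$ independent and standard Gaussian. Comparing characteristic functions shows that $\hat\theta$ converges in law to $m\sim\mathcal N(0,Q)$, since $I-\Sigma=Q$.

For bounded continuous $f$, the quantity $\langle\mathbb E[f\mid y]^2\rangle$ therefore converges to its value in the Gaussian model $\theta=m+\Sigma^{1/2}Z$ with $m$ observed. Conditional expectation is an $L^2$ contraction, so the convergence extends to all $f\in L^2$. For a normalized target, this quantity is $\mathcal C^{\rm opt}[f]$.

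In the Gaussian model, $\theta_d$ has capacity $Q_{dd}$. In an eigenbasis of $Q$, Mehler's formula gives the capacity $\prod_k\mu_k^{j_k}$ to the Hermite product with degrees $(j_k)$. Finally, $IPC_D$ is the trace of a quadratic form on the space of Hermite polynomials of degree $D$. This space is finite-dimensional and rotation invariant, so we may compute the trace in that eigenbasis. This gives (5).

### 6. Affine readouts

Let $A$ have the rows $\sigma_sb_i^\top$, $i\in S$, and decompose
$$y-\langle y\rangle=A\theta+r(\theta)+(y-\mathbb E_\theta y).$$
By (G1) and Lemma 1, $\mathbb E|r|^2\le\sigma_s^2\,\mathbb E\sum_{i\in S}|\mathbb E_\theta V_i-b_i|^2=o(1)$. The last term in the decomposition is uncorrelated with all functions of $\theta$. Its covariance is the principal submatrix $\Omega_S$ of $\Omega=\mathbb E\operatorname{Cov}_\theta x(T)$, where $\sigma^2I\preceq\Omega\preceq CI$.

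With or without $r$, optimal readout weights have norm at most $1/\sigma$. Dropping $r$ thus changes each capacity by $o(1)$. Once $r$ is dropped, targets of degree at least two have zero capacity, and the error matrix for $\theta$ is $(I+A^\top\Omega_S^{-1}A)^{-1}$.

Let $\Omega^\circ$ be the diagonal part of $\Omega$. By Lemma 2, $\mathbb E\|(\Omega_S-\Omega_S^\circ)(\Omega_S^\circ)^{-1}A\|_F^2\le CL/N$. Since $\mathbb E\|A\|_F^2\le C$, the resolvent identity gives
$$A^\top\Omega_S^{-1}A=\frac aL\sum_{i\in S}\frac{b_ib_i^\top}{\Omega_{ii}}+o(1)=aG+o(1).$$
In the last step, Lemma 1 replaces $\Omega_{ii}$ by $\operatorname{Var}_0x_i(T)$, and (3) gives the law of large numbers. This proves (iii). ∎

## APPENDIX B: PROOF OF THEOREM 2

We use the following special case of Yang's master theorem [20, Theorem 5.4].

**State evolution.** *Start with finitely many independent standard Gaussian vectors in $\mathbb R^N$, independent of $J$. Successively form finitely many vectors $z^k=Jf_k$, where $f_k$ is a continuous, polynomially bounded, coordinatewise function of the preceding vectors. Then coordinate averages of continuous, polynomially bounded functions of these vectors converge in probability to Gaussian expectations. In the limit, the $z^k$ are centered, jointly Gaussian and independent of the initial coordinates, with $\mathbb E z^kz^l=g^2\,\mathbb Ef_kf_l$.*

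Apply this at zero input to two copies of the network and their responses. The copies share $J$ and $u$ but have independent noise, and hats mark the second copy.

By induction on time, the families $(x(t))$, $(\hat x(t))$ and $(v^d(t),\hat v^d(t))$ are independent in the limit. Indeed, each new cross-covariance contains an independent centered factor, either $\phi(x)$ or a response. Once both responses have started,
$$\mathbb E\,v^d(t+1)\hat v^e(t+1)=q_t\,\mathbb E\,v^d(t)\hat v^e(t).$$
The initial value is $\delta_{de}$, since $u$ is independent of the $z^k$ in the limit. Hence $\mathbb EV\hat V^\top=K_T\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_d)$.

The fourth moments of $V_i$, averaged over the weights, are at most $C\,\mathbb E(1+\|J\|)^{4T}=O(1)$. We may therefore average the coordinate means below over the two noises at fixed weights. Let $k$ be bounded and continuous, with mean $\bar k$ under $\mathcal N(0,K_T-\sigma^2)$. Writing each square as a product over the two copies gives, in $L^1$,
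$$\frac1N\sum_ib_ib_i^\top\to K_T\Lambda,\qquad\frac1N\sum_i\Big(|\mathbb E_0k(X_i)-\bar k|^2+|\mathbb E_0[V_ik(X_i)]-b_i\bar k|^2\Big)\to0. \tag{B1}$$

Let $\bar p$ be the $\mathcal N(0,K_T)$ density, and take $\tau=\sigma$. For each $y$, (B1) shows that $p_i(y)-\bar p(y)$ and $n_i(y)+b_i\bar p'(y)$ tend to zero in mean square over $i$ and the weights. By the fourth-moment bound and bounded convergence,
$$\frac1N\sum_i\int_{-R}^R\frac{n_in_i^\top}{p_i+\delta}\,dy\ \longrightarrow\ K_T\Lambda\int_{-R}^R\frac{\bar p'^2}{\bar p+\delta}\,dy .$$
On the event (3), the left side is within $C(\delta^{1/3}+R^{-1})$ of $F$. This follows from (A3), Cauchy–Schwarz and Chebyshev's inequality, because $\mathbb E_0Y_i=0$ by oddness. Since $\int\bar p'^2/\bar p=1/K_T$, we obtain $F\to\Lambda$.

On the same event, the $X_i$ are centered and uniformly sub-Gaussian, being Lipschitz functions of $\xi$. Thus (B1) gives $\operatorname{Var}_0x_i(T)\to K_T$ in probability for a uniform index $i$, and $G\to\Lambda$ follows.

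The recursion for $K_t$ is increasing and bounded, and $K_2\ge K_1$, so $K_t\uparrow K$. Gaussian integration by parts and Cauchy–Schwarz give
$$q_tK_t=g^2\big(\mathbb E\,z\phi(\sqrt{K_t}z)\big)^2\le K_{t+1}-\sigma^2. \tag{B2}$$
Hence $q<1$, and $\lambda_d\le\sigma^{-2}(1-\sigma^2/K)^d$ for every $T$. Theorem 1 and dominated convergence now give (7), as well as the limits of (5) used in Sec. VII. ∎

## APPENDIX C: PROOF OF THEOREM 3

Set $\sigma=g/\nu$. We choose $\nu$ large and then $g$ large. Below, "with high probability" refers to $N\to\infty$ with everything else fixed. We use the standard limit $\|J\|/g\to2$.

Since $K_t\ge\sigma^2$, the quantity
$$\epsilon_g^2=\sup_t\mathbb E\big(1-|\phi(\sqrt{K_t}z)|\big)^2$$
tends to zero as $g\to\infty$ at fixed $\nu$. We require $\epsilon_g\le\nu^{-2}$. By the recursion and the identity in (B2), uniformly in $t\ge2$,
$$K_t/g^2\to1+\nu^{-2},\qquad q_t\to\frac{2/\pi}{1+\nu^{-2}}. \tag{C1}$$
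This gives (9), with parameters that do not depend on $T$.

### 1. Reconstruction of the hidden neurons

First consider zero input. Let $r=\phi(x(T-1))$ and $r^0=\operatorname{sgn}r$, so that $y=J_Sr+\sigma\zeta_S$. Define
$$\hat r=\operatorname*{argmin}_{v\in\{\pm1\}^N}|y-J_Sv|.$$
The following three statements hold with high probability.

(a) We have $\|J\|\le3g$ and, by state evolution, $|r-r^0|\le2\epsilon_g\sqrt N$.

(b) For some $c_\beta>0$, all $h\in\{0,\pm2\}^N$ satisfy $|J_Sh|\ge c_\beta g|h|$. This follows from $\mathbb P(\chi_L^2\le tL)\le(et)^{L/2}$ and a union bound over $3^N$ vectors.

(c) Fix $p\in(0,1]$ and put $H(p)=p\log(2e/p)$. All such $h$ with at most $pN$ nonzero entries satisfy $\zeta_S\cdot J_Sh\le2\sqrt{NH(p)}\,|J_Sh|$. Indeed, there are at most $e^{NH(p)}$ of them, and each fails with probability at most $e^{-2NH(p)}$.

Take $h=\hat r-r^0$. Minimality of $\hat r$ gives
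$$|J_Sh|^2\le2\,J_Sh\cdot\big(J_S(r-r^0)+\sigma\zeta_S\big).$$
If $h$ has at most $pN$ nonzero entries, (a)–(c) imply
$$|h|/\sqrt N\le C_\beta\big(\epsilon_g+\sqrt{H(p)}/\nu\big).$$
Using this with $p=1$ shows that $h$ has at most $C_\beta'N/\nu^2$ nonzero entries. Using it again with $p=C_\beta'/\nu^2$ yields
$$|\hat r-r|/\sqrt N\le C_\beta''\,\nu^{-2}\sqrt{\log\nu}. \tag{C2}$$

### 2. Overlap with the noise

Put $\Phi=(J^\top/g)^{d-1}\hat r$ and $m_k=\Phi\cdot\xi(T-k)/N$ for $0\le k<T$. Then $|\Phi|^2/N\le4^{d-1}+o(1)$.

With $r$ in place of $\hat r$, the overlap $m_k$ is the coordinate average of $\phi(x(T-1))\,w_{d-1}$, where $w_j=(J/g)^j\xi(T-k)$. State evolution and Gaussian integration by parts give the limiting relations
$$\mathbb E[\phi(x(t))w_j]=\frac{\sqrt{q_t}}g\,\mathbb E[x(t)w_j],\qquad\mathbb E[x(t)w_j]=g\,\mathbb E[\phi(x(t-1))w_{j-1}]\quad(j\ge1),$$
and $\mathbb E[x(T-d)w_0]=\sigma\delta_{kd}$. The limit of this overlap is therefore $\nu^{-1}\delta_{kd}\prod_{t=T-d}^{T-1}\sqrt{q_t}$.

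The vectors $\xi(t)/\sqrt N$ are asymptotically orthonormal. Restoring $\hat r$ thus changes the vector $m$ by at most $(2^{d-1}+o(1))|\hat r-r|/\sqrt N$ in norm. By (C1) and (C2), for any $\delta>0$ we can choose $\nu$ and $g$, independently of $T$, so that with high probability
$$\big|\nu m-(2/\pi)^{d/2}\mathbf e_d\big|\le\delta\qquad(1\le d\le n), \tag{C3}$$
where $\mathbf e_d$ is the coordinate vector of lag $d$.

### 3. Recall of the input

Now restore the input, and let $\kappa=\sqrt\gamma\,\nu$. The driven trajectory equals the undriven trajectory with noise
$$\xi'(T-k)=\xi(T-k)+\kappa\theta_ku/\sqrt N .$$
Define $\Phi$ and $m$ from this trajectory and $\xi'$. They are functions of $(J,S,\xi')$.

Given $\theta$, and averaging over $u$, the $N$ vectors $(\xi_i'(T-k))_k$ are independent with law $\mathcal N(0,I+\kappa^2\theta\theta^\top/N)$. Their total relative entropy from the standard Gaussian law is at most $\kappa^4|\theta|^4/(4N)$. Up to $o(1)$ in total variation, $(J,S,\xi')$ is therefore independent of $\theta$ and has its undriven law. In particular, (C3) still holds.

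The decoder computes $U=u\cdot\Phi/\sqrt N$. Put $\varpi=1+\kappa^2|\theta|^2/N$. Given $(J,S,\theta,\xi')$, the vector $u$ is Gaussian with covariance $I/\varpi$ and mean $\kappa\sum_k\theta_k\xi'(T-k)/(\varpi\sqrt N)$. Hence
$$U=\frac{\kappa\,m\cdot\theta}{\varpi}+\frac{|\Phi|}{\sqrt{N\varpi}}\,Z,$$
where $Z$ is standard normal and independent of the conditioning variables.

We have $\varpi\to1$. Up to $O(\delta)$ in $L^2$ and errors that vanish in probability, $U$ is thus $\sqrt\gamma\,(2/\pi)^{d/2}\theta_d$ plus uncorrelated noise of variance at most $4^{d-1}$. A fixed multiple of this limiting variable estimates $\theta_d$ with mean squared error at most $(1+\gamma c_d)^{-1}+O(\delta)$.

Finally, clip the same multiple of $U$ to $[-R,R]$. Clipping increases the absolute error by at most $(|\theta_d|-R)_+$. It also bounds the squared error by $2\theta_d^2+2R^2$, so the exceptional events and vanishing errors contribute $o(1)$. Taking $R$ large and $\delta$ small proves (8). ∎
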